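# Random relaxation accelerates the nonlinear inexact Uzawa–steepest descent algorithm with polylogarithmically many inner sweeps

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the nonlinear inexact Uzawa–steepest descent algorithm of Hu and Zou for linear saddle-point problems, with its damping factor $1/2$ replaced by independent random factors uniform on $[0,2]$. Let $\kappa$ be the condition number of the preconditioned Schur complement, and $w>0$ the relative size of the initial error in its top eigenspace. Let $L\ge\log(\kappa/(w\varepsilon))$. If the inner solves have relative errors at most $\exp(-L^7)$, then $O(\sqrt\kappa L^7)$ steps reduce the error by the factor $\varepsilon$, with a probability that tends to one as $L\to\infty$. The inner errors may otherwise be arbitrary and may depend on the whole past. Hence a method that stores no search directions attains the conjugate gradient order, up to powers of $L$, in the total number of calls to a nonlinear solver of any fixed accuracy below one. Increasing inner accuracy is necessary: with a fixed small inner tolerance, the worst-case number of steps is of order $\kappa$, up to logarithms.

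*Mathematics Subject Classification:* 65F10, 65K05

## 1 Introduction

We consider the saddle-point system

$$\begin{pmatrix}A&B\\ B^{\rm t}&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix},\tag{1.1}$$

where $A$ is symmetric positive definite and $B$ has full column rank. Let $\hat C$ be a symmetric positive definite preconditioner for $C=B^{\rm t}A^{-1}B$, and let $\kappa$ be the ratio of the extreme eigenvalues of $\hat C^{-1}C$. Nonlinear inexact Uzawa algorithms replace $A^{-1}$ by a map $\Psi$ of which one knows only that

$$\|\Psi(\phi)-A^{-1}\phi\|_A\le\delta\,\|A^{-1}\phi\|_A\quad\text{for all }\phi.\tag{1.2}$$

Their analysis goes back to Elman and Golub [8] and to Bramble, Pasciak and Vassilev [4]. Cheng [6] and Hu and Zou [10] proved convergence for $\delta<1/3$ when $\hat C$ is suitably scaled. Hu and Zou also removed the scaling requirement, by updating $y$ with one half of an approximate steepest descent step. Their bound for this algorithm is $O(\kappa)$ steps per digit. For poor preconditioners they therefore added a conjugate gradient loop, whose analysis in [10] rests on a hypothesis verified there for linear $\Psi$; see also [11].

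It is natural to ask whether the simpler algorithm can itself be made fast. Exact steepest descent settles into a slow zigzag [2], but relaxing the step changes its behaviour greatly [5,7,13]. Raydan and Svaiter [14] proposed a random relaxation factor in $[0,2]$. They proved convergence and observed large gains, without an accelerated rate. An asymptotic rate of order $1/\sqrt\kappa$ is known for independent step lengths whose law is fitted to the spectral interval, by Kalousek [12] and by Altschuler and Parrilo [3].

In an inexact Uzawa algorithm there is a further difficulty. Acceleration without momentum needs very long steps, and each inner error is multiplied by all later factors of the residual polynomial. The resulting sensitivity of random steps to noise is reported in [12]. The classical remedies are a three-term recurrence [9] or a carefully designed ordering of the steps (see [1]). Randomly relaxed steepest descent has neither.

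We show that it is nevertheless accelerated in the presence of adversarial inner errors, provided that the inner solves deliver polylogarithmically many correct digits. We also show that logarithmically many digits are necessary. We make no claim that the method competes with conjugate gradients in practice, since the powers of the logarithm are large. Our results do not cover the fixed factor $1/2$.

Section 2 states the algorithm and the results, and reduces the main theorem to a perturbed gradient iteration. Sections 3 and 4 estimate the residual polynomials of that iteration, and Sect. 5 proves its accelerated convergence. Section 6 treats a fixed inner tolerance.

## 2 The nonlinear inexact Uzawa algorithm with a random relaxation factor

**Algorithm 2.1** *(randomly relaxed inexact Uzawa–steepest descent).* Choose $x_0,y_0$. For $i=0,1,\dots$:

*Step 1.* Set $f_i=f-Ax_i-By_i$ and $x_{i+1}=x_i+\Psi(f_i)$.

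*Step 2.* Compute $g_i=B^{\rm t}x_{i+1}-g$, $d_i=\hat C^{-1}g_i$ and $\Psi(Bd_i)$. Draw $\theta_i$ uniformly from $[0,2]$, independently of everything computed so far, and set

$$y_{i+1}=y_i+\tau_id_i,\qquad \tau_i=\theta_i\frac{(g_i,d_i)}{(\Psi(Bd_i),Bd_i)}.$$

If $g_i=0$, set $y_{i+1}=y_i$.

The choice $\theta_i=1/2$ gives Algorithm 3.1 of [10]. We allow $\Psi$ to change from call to call and to depend on the past, subject to (1.2). Put

$$e_i=\|y-y_i\|_C,\qquad F_i=\|f_i\|_{A^{-1}},\qquad E_i=(e_i^2+F_i^2)^{1/2}.$$

Then $\|x-x_i\|_A\le\sqrt2E_i$. Define $w$ so that $wE_0$ is the $C$-norm of the component of $y-y_0$ in the eigenspace of the largest eigenvalue of $\hat C^{-1}C$.

Throughout, $c$ and $K$ denote positive absolute constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

**Theorem 2.1** *There is a universal function $\varrho(L)$, tending to zero as $L\to\infty$, with the following property. Suppose that $w>0$, $0<\varepsilon<1$ and*

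$$L\ge\log\frac{\kappa}{w\varepsilon},\qquad \delta\le\exp(-L^7),\qquad N=\lceil\sqrt\kappa\,L^7\rceil .$$

*Then Algorithm 2.1 satisfies $E_{N+1}\le\varepsilon E_0$ with probability at least $1-\varrho(L)$.*

*Remark 2.1* Let $\Psi_*$ satisfy (1.2) with any $\delta_*<1$. Applying it $\nu$ times to successive residuals gives accuracy $\delta_*^\nu$. The total cost in Theorem 2.1 is thus $O(\sqrt\kappa L^{14}/(1-\delta_*))$ calls to $\Psi_*$. The number of sweeps requires a crude upper bound for $\log(\kappa/(w\varepsilon))$. The step lengths use no spectral information, and the dimension enters only through $w$.

**Theorem 2.2** (i) *If $\delta\le1/20$, then for every initial guess*

$$\mathbb E\,E_{i+1}^2\le K(1-0.15/\kappa)^iE_0^2 .$$

(ii) *For every $\kappa\ge2$ and $0<\delta<1$ there are a system (1.1), a preconditioner, a fixed map $\Psi$ satisfying (1.2), and an initial guess with $w=1/\sqrt3$, such that*

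$$\mathbb P\Big(\min_{i\le n}E_i<E_0/4\Big)\le\frac{Kn\log^3\kappa}{\delta^2\kappa}\qquad(1\le n\le\kappa).$$

*Remark 2.2* By (ii), a guarantee of $\kappa^{1/2+o(1)}$ steps requires $\delta\le\kappa^{-1/4+o(1)}$. For fixed $w\le1/\sqrt3$ and $\varepsilon<1/4$, the number of inner digits needed for acceleration therefore lies between $c\log\kappa$ and $O(\log^7\kappa)$.

Theorem 2.1 will follow from a result in which the origin of the errors is irrelevant. We write $|\cdot|$ for the Euclidean norm.

**Theorem 2.3** *Let $S$ be symmetric with spectrum in $[a,1]$, where $a=1/\kappa\ge e^{-L}$. Put $D=L^7/2$ and $N=\lceil\sqrt\kappa L^7\rceil$. Suppose that $\|r_0\|_{S^{-1}}\le1$, and that the component of $r_0$ in $\ker(S-I)$ has norm at least $e^{-L}$. Let*

$$r_{k+1}=(I-\alpha_kS)r_k+\rho_k,\qquad |\rho_k|\le e^{-D}|(I-\alpha_kS)r_k|.\tag{2.1}$$

*Here $\alpha_k,\rho_k$ are $\mathcal F_{k+1}$-measurable for a filtration $(\mathcal F_k)$. Given $\mathcal F_k$, the step $\alpha_k$ is uniform on $[0,2/\mu_k]$, where $\mu_k=(Sr_k,r_k)/|r_k|^2$. Then*

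$$T_*=\min\{k:\|r_k\|_{S^{-1}}\le e^{-2L}\}$$

*satisfies $\mathbb P(T_*>N)\to0$ as $L\to\infty$, uniformly in all the data.*

*Proof of Theorem 2.1.* We may take $L$ large and $E_0=1$. The algorithm is invariant under scaling of $\hat C$, so we may assume that $S=\hat C^{-1/2}C\hat C^{-1/2}$ has largest eigenvalue one.

The inner error $z_i=A^{-1}f_i-\Psi(f_i)$ satisfies $\|B^{\rm t}z_i\|_{C^{-1}}\le\|z_i\|_A\le\delta F_i$, and

$$g_i=C(y-y_i)-B^{\rm t}z_i,\qquad f_{i+1}=Az_i-\tau_iBd_i.\tag{2.2}$$

By (1.2), $(\Psi(Bd_i),Bd_i)=s_i\|d_i\|_C^2$ with $|s_i-1|\le\delta$. Set $\vartheta_i=\theta_i/s_i$ and $R_i=(g_i,d_i)/\|d_i\|_C$, with $s_i=1$ and $R_i=0$ if $g_i=0$. From (2.2),

$$\begin{gathered}e_{i+1}^2\le e_i^2-\vartheta_i(2-\vartheta_i)R_i^2+2\delta\vartheta_iR_iF_i,\qquad F_{i+1}\le\delta F_i+\vartheta_iR_i,\\ \kappa^{-1/2}(e_i-\delta F_i)\le R_i\le e_i+\delta F_i.\end{gathered}\tag{2.3}$$

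For $\delta\le1/20$ this gives $e_{i+1}\le(1+5\delta)e_i+4\delta F_i$ and $F_{i+1}\le3e_i+4\delta F_i$. Thus $\bar e_i=e_i+8\delta F_i$ obeys

$$\bar e_{i+1}\le(1+29\delta)\bar e_i,\qquad F_{i+1}\le3\bar e_i,\qquad E_{i+1}\le6\bar e_i.\tag{2.4}$$

Since $N\delta\to0$, we have $F_i\le6$ for $i\le N$. By (2.4) it suffices to find $k\le N$ with $e_k\le e^{-2L}$.

Let $r_i=\hat C^{-1/2}C(y-y_i)$ and $\tilde r_i=\hat C^{-1/2}g_i$. Then $\|r_i\|_{S^{-1}}=e_i$, $|r_i-\tilde r_i|\le6\delta$, and

$$r_{i+1}=(I-\tau_iS)r_i+\rho_i,\qquad \rho_i=\tau_iS(r_i-\tilde r_i),\qquad|\rho_i|\le18\kappa\delta.$$

While $e_i>e^{-2L}$, the step $\tau_i$ is conditionally uniform on $[0,2/\tilde\mu_i]$ with $\tilde\mu_i/\mu_i=1+O(\delta e^{4L})$. It can therefore be coupled with a step $\alpha_i$ uniform on $[0,2/\mu_i]$, so that the two differ with conditional probability $O(\delta e^{4L})$.

Follow the algorithm until $e_i\le e^{-2L}$, or the steps differ, or the error bound in (2.1) fails. From that step on, continue (2.1) with zero errors. Theorem 2.3 applies to this process. The steps differ before time $N$ with probability $o(1)$. If the error bound fails, then $|r_{i+1}|\le(1+e^D)|\rho_i|$, so that $e_{i+1}\le e^{-2L}$ anyway. The required $k$ thus exists with probability $1-o(1)$. □

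## 3 The mean effect of two consecutive steps

As in [2], we describe a residual by its normalized spectral measure. As in [3,12], we study the logarithms of its spectral components. The useful sign appears here only after averaging over two steps.

The mean of $\log|1-s|$ over $0\le s\le t$ is

$$u(t)=-1+(1-1/t)\log|1-t|,\qquad tu'(t)=1+t^{-1}\log|1-t|.\tag{3.1}$$

We have $u\ge-1.3$ everywhere, $u\le-1=u(2)$ on $[1,2]$, and $1/6\le tu'(t)\le1.3$ for $t\ge4/3$. Moreover, $|u(t)-u(t')|\lesssim|\log(t/t')|^{1/2}$ if $1/2\le t/t'\le2$.

Let $\sigma$ be a probability measure on $[0,1]$ with moments $m_j$ and mean $\mu=m_1>0$. Let $\alpha$ be uniform on $[0,2/\mu]$. Put

$$m_j(\alpha)=\int\lambda^j(1-\alpha\lambda)^2d\sigma,\qquad d\sigma'=\frac{(1-\alpha\lambda)^2}{m_0(\alpha)}\,d\sigma .$$

A prime marks quantities belonging to $\sigma'$. We shall use

$$h=m_3^{1/3},\quad \beta=\frac{m_2}{m_3},\quad \zeta=m_1(\beta),\quad\omega=m_0(\beta),\quad \chi=m_1-m_2,\quad p=\sigma([0.99,1]).$$

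With $s=\alpha-\beta$, direct calculation gives

$$m_1(\alpha)=m_3s^2+\zeta,\qquad m_0(\alpha)=m_2s^2-2\zeta s+\omega.\tag{3.2}$$

Hölder's inequality yields $\zeta\le\mu\le h$, $1\le\beta\le1/h$ and $\omega\le1$.

Let $\theta$ be uniform on $[0,2]$ and independent of $\alpha$. For $0<\lambda\le1/2$ define

$$\xi=\log|1-\theta\lambda/\mu'|,\qquad\Delta(\lambda)=\mathbb E\xi,\qquad \ell(\lambda)=\log(1+\lambda/h),$$

$$G(\lambda)=\mu\,m_3^{-1/2}\min\{\lambda\omega/\sqrt\zeta,\ \sqrt\zeta\},$$

with $G=0$ if $\zeta=0$. Both $G$ and $\ell$ are nondecreasing and concave, and $G(\lambda)\le\min\{1,\sqrt{\lambda/h}\}$.

**Lemma 3.1** (i) *For $0\le t\le1/4$,*

$$\mathbb E\,\xi^2e^{t|\xi|}\lesssim\begin{cases}\sqrt{\lambda/h},&\lambda\le h,\\ (\lambda/h)^t\log^2(2\lambda/h),&\lambda>h.\end{cases}$$

(ii) $-K(G+\ell)\le\Delta\le-cG+K\ell$.

(iii) *There is an absolute $c_0>0$ such that, for every $h_0>0$, some $\chi_0>0$ has the following property. If $h\ge h_0$ and $\chi\le\chi_0$, then $\Delta(\lambda)\le-c_0\lambda$ for all $\lambda\le1/2$.*

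*Proof.* (i) We have $m_0(\alpha)\le2+2m_2s^2$. If $\mu'\le z\le h/4$, then (3.2) forces $|s|\le2\sqrt{z/m_3}$. Therefore

$$\mathbb P(\mu'\le z)\le2\sqrt{z/h}\qquad(z>0).\tag{3.3}$$

If $\lambda/\mu'\le1/4$, then $|\xi|\le4\lambda/\mu'$. Otherwise $|\xi|\le|\log(\lambda/\mu')|+\big|\log|\theta-\mu'/\lambda|\big|$, and the last term has a bounded conditional exponential moment of order $1/2$. Integration against (3.3) proves (i).

(ii) We first record some properties of

$$\psi(t)=\int_0^1\log|1-t^2/s^2|\,ds=(1+t)\log(1+t)+(1-t)\log|1-t|.$$

This function is increasing. On $[0,1]$ it equals $\sum_{j\ge1}t^{2j}/(j(2j-1))$. On $[1,\infty)$ it is concave, and so lies below its tangents at $1.1$ and at $\sqrt2$. These facts give

$$0\le\psi(t)\le\min\{1.5\,t^2,\ 1.763\,t\},\qquad \psi(t)\le(2\log2)t^2\quad(t\le1).\tag{3.4}$$

The number $\Delta(\lambda)$ is the mean over $0\le z\le2\lambda$ of $v(z)=\mathbb E\log|1-z/\mu'|$. Let $H=\beta+\sqrt{\zeta/m_3}\le2/h$, and suppose that $zH\le1/8$. Put

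$$q=m_3-zm_2,\quad b^2=\frac{z\omega}q,\quad s_0=\frac{z\zeta}q,\quad d=\frac\zeta q-s_0^2,\quad R=\frac{m_2s^2-2\zeta s}{m_3s^2+\zeta}.$$

Then $|R|\le H$, $\frac78m_3\le q\le m_3$ and $d\asymp\zeta/m_3$. By (3.2),

$$1-\frac z{\mu'}=(1-zR)\Big(1-\frac{b^2}{(s+s_0)^2+d}\Big).$$

With $l_1=\beta-s_0$ and $l_2=2/\mu-\beta+s_0$, it follows that

$$v(z)=\mathbb E\log(1-zR)+\frac\mu2\int_{-l_1}^{l_2}k(t)\,dt,\qquad k(t)=\log\Big|1-\frac{b^2}{t^2+d}\Big|.\tag{3.5}$$

The first term is $O(z/h)$. For the second we use

$$\int_0^\infty k=-\pi\gamma,\quad\gamma=\sqrt d-\sqrt{(d-b^2)_+},\qquad 0\le-\int_l^\infty k\le\frac{1.5\,b^2}l\quad(l>0).\tag{3.6}$$

The identity follows from $\int_0^\infty\log|1+r/t^2|\,dt=\pi\sqrt{r_+}$. If $b^2\le d$, the inequality follows from $0\le-k\le b^2/t^2$. If $b^2>d$, write $k=\log|1-(b^2-d)/t^2|-\log(1+d/t^2)$ and apply (3.4). Note that $\mu\gamma\asymp G(z)$ and $\mu=\zeta+m_3\beta^2$.

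If $\zeta\le m_3\beta^2$, then $l_1,l_2\ge6\beta/7$. By (3.6), the second term in (3.5) is $-\pi\mu\gamma+O(z\beta)$.

If $\zeta>m_3\beta^2$, we use $\int_{\mathbb R}|k|\lesssim b^2/\sqrt d$. This is clear for $b^2\le d/2$, and follows otherwise by rescaling $t$ by $b$. Since $\mu\le2\zeta$, both the second term and $\mu\gamma$ are then $O(z\sqrt{\zeta/m_3})$.

In either case $v(z)=-\pi\mu\gamma+O(z/h)$, which proves (ii) for $\lambda\le h/32$. For larger $\lambda$, part (i) gives $|\Delta|+G\lesssim\ell$, which suffices.

(iii) By compactness, it is enough to consider measures converging weakly to $(1-P)\delta_0+P\delta_1$ with $P>0$. Along such a sequence $\beta,H\to1$, $\zeta\to0$, $\omega\to1-P$, and $\mu,m_3\to P$. Dominated convergence gives $\mathbb ER\to1$. By (3.5) and (3.6), uniformly for $z\le1/10$,

$$\frac{v(z)}z\le-1+\frac34\cdot\frac{2(1-P)}{(2-P)(1-z)}+o(1)\le-\frac16+o(1).$$

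This settles $\lambda\le1/20$.

For $\mu>0$, $\Delta$ is jointly continuous in $(\sigma,\lambda)$. Indeed, it is a difference of two integrals over a square of $\log|Q|$, where $Q$ is a nonzero polynomial of bounded degree with continuously varying coefficients. It remains to prove $\Delta\le-c$ on $[1/20,1/2]$ for the limit measures, uniformly in $P$.

For $P=1$ we have $\Delta=u(2\lambda)\le-\lambda$. Otherwise write $P=t^2/(1+t^2)$ and $T=t+2/t$. Then $\mu'=s^2/(1+s^2)$, where now $s$ is uniform on $[-T,t]$. Moreover,

$$T\ge2\sqrt2,\qquad tT\ge2,\qquad t+T\ge4.$$

For $z=b^2/(1+b^2)$ we obtain

$$v(z)=\frac{t\psi(b/t)+T\psi(b/T)}{t+T}-\log(1+b^2).$$

If $b^2\le2/3$, then (3.4) gives $v\le0.75b^2-\log(1+b^2)\le-0.01b^2$. If $2/3\le b^2\le6$, it gives

$$v\le0.441\,b+0.123\,b^2-\log(1+b^2).$$

The right side is convex in $b$ on this range and is below $-0.06$ at both ends. This settles $2\lambda\le6/7$.

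Finally let $z=2\lambda=b^2/(1+b^2)\ge6/7$, allowing $b=\infty$. We use $\Delta=\mathbb Eu(z/\mu')$. Where $\mu'<z$, substitute $\mu'=zr^2/(1+r^2)$. Then

$$u(z/\mu')+1=\frac{-2\log r}{1+r^2},\qquad \frac{d|s|}{dr}\le\sqrt z .$$

The positive part of this function of $r$ has integral $2\mathcal G$, where $\mathcal G<0.916$ is Catalan's constant. Where $\mu'\ge z$, that is, $|s|\ge b$, we have $u+1\le Q:=b^{-2}\log(1+b^2)$. With $b_*=\min\{b,2\sqrt2\}$, it follows that

$$\Delta+1\le Q+\frac{4\mathcal G\sqrt z-Qb_*}{t+T}\le\mathcal G\sqrt z+Q\Big(1-\frac{b_*}4\Big).$$

For $6\le b^2\le8$ this is at most $0.864+0.126$. For $b^2\ge8$ it is at most $0.916+0.081$. Hence $\Delta\le-0.003$. □

The next lemma shows that the top of the spectrum recovers quickly from a small weight.

**Lemma 3.2** *Let $p>0$. Then*

$$\mathbb E\,(p')^{-2/5}\lesssim1+(\chi/p)^{2/5}.\tag{3.7}$$

*There are absolute constants $s,\gamma\in(0,1)$ such that $\sigma((1/2,0.99))\le p$ implies*

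$$\mathbb E\,(p')^{-s}\le\gamma p^{-s}+K.\tag{3.8}$$

*Proof.* For $\lambda\in[0.99,1]$ let $U=m_0(\alpha)/(1-\alpha\lambda)^2$. By Jensen's inequality, $\mathbb E(p/p')^s\le\sup_\lambda\mathbb EU^s$. Since $m_0(\alpha)\le1+2\alpha$, integration gives $\mathbb EU^{2/5}\lesssim\mu^{2/5}$. Now (3.7) follows from $\mu\le p+100\chi$.

For (3.8) we take $s\le2/5$, and by (3.7) we may assume that $p$ is small. If $\mu$ is below a small absolute constant $\mu_*$, then $\mathbb EU^{2/5}\le1/2$, which suffices. Otherwise use $\mu\le1/2+2p$, $m_2\le\mu/2+2p$ and

$$\mathbb E\log U\le\log\Big(\frac{4m_2}{3\mu^2}-1\Big)-2u(2\lambda/\mu).$$

For $p=0$, $\lambda=1$ and $t=2/\mu-1\ge3$, the right side is at most

$$2-\log\frac{3t^{3/2}}{t-2}\le-0.39,$$

the maximum being attained at $t=6$. By (3.1), allowing $\lambda\in[0.99,1]$ adds less than $0.03$. Hence $\mathbb E\log U\le-0.3$ for small $p$, uniformly in $\mu\ge\mu_*$. On this range $\mathbb EU^{2/5}$ and $\mathbb E\log^2U$ are bounded. Taylor expansion then gives $\mathbb EU^s\le1-0.1s$ for a small absolute $s$. □

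## 4 Estimates for the residual polynomials

We return to (2.1) and take $L$ large. Let $\Pi_I$ be the spectral projector of $S$ for a set $I$, and let $\sigma_k(I)=|\Pi_Ir_k|^2/|r_k|^2$. The quantities of Sect. 3 belonging to $\sigma_k$ carry the index $k$. Put $t_k=|\Pi_{\{1\}}r_k|$ and $P_{k,n}(\lambda)=\prod_{k\le i<n}(1-\alpha_i\lambda)$. Then

$$r_n=P_{k,n}(S)r_k+\sum_{k\le i<n}P_{i+1,n}(S)\rho_i.\tag{4.1}$$

Up to time $N\le e^L$ we have $|r_k|\le2$ and $|\rho_k|\le3e^{-D}$. Before $T_*$ we have $|r_k|^2\ge e^{-5L}$.

Set $\hat p_k=p_k+e^{-D}$ and $X_k=\hat p_k^{-2/5}$. The error bound in (2.1) implies

$$\mu_{k+1}/\mu_k'=1+O(e^{-D/2}),\qquad \hat p_{k+1}\ge(1-Ke^{-D})p_k'.\tag{4.2}$$

We repeatedly use two standard facts. First, a nonnegative supermartingale exceeds $e^\Lambda$ times its initial value with probability at most $e^{-\Lambda}$. Second, the maximum modulus of a polynomial of degree $n$ on an interval is at most twice its maximum on $2n^2+1$ equally spaced points. The latter follows from A. A. Markov's inequality for the derivative.

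The first estimate concerns the upper half of the spectrum.

**Lemma 4.1** *There is an event $\mathcal U$ of probability $1-o(1)$ on which the following hold for all $k\le n\le N$ with $n<T_*$:*

$$\sum_{k\le i<n}\Big(1+\log\frac1{\mu_i}\Big)\mathbf 1_{\{\mu_i\le3/4\}}\ge c(n-k)-KL,\tag{4.3}$$

$$t_{n+1}\ge e^{-2L}t_n-3e^{-D}.\tag{4.4}$$

*If, in addition, $t_i\ge e^{-D/2}$ for all $i\le n$, then*

$$\sigma_n([\tfrac12,1-d])\le e^{KL^2}\big(e^{-cdn/L}+e^{-D}\big)\sigma_n(\{1\})\qquad(0\le d\le\tfrac12).\tag{4.5}$$

*Proof.* We have $\mathbb E\,m_0(\alpha)\le4/(3\mu)-1$, which is at most $7/9$ for $\mu\ge3/4$. The supermartingale bound for $|r_n|^2$ with $\Lambda=3L$, and a union bound over $k,n$, give

$$\sum_{k\le i<n}\log\Big(\frac4{3\mu_i}-1\Big)\ge-KL\qquad(n<T_*).$$

This implies (4.3). Inequality (4.4) holds unless $|1-\alpha_n|<e^{-2L}$, an event of probability at most $e^{-2L}$.

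For $\lambda=1-d\in[1/2,1]$ let $Y_i=\log|(1-\alpha_i\lambda)/(1-\alpha_i)|$. By the properties of $u$,

$$\mathbb E[Y_i|\mathcal F_i]=u(2\lambda/\mu_i)-u(2/\mu_i)\le-\frac d6\,\mathbf 1_{\{\mu_i\le3/4\}}.$$

Also $\mathbb E[Y_i^2e^{|Y_i|/4}|\mathcal F_i]\lesssim d$. To see this, use $|Y_i|\lesssim d+d/|1-\alpha_i|$ where $|1-\alpha_i|\ge4d$, and rescale $1-\alpha_i$ by $d$ elsewhere.

By (4.3), at least $c(n-k)/L-K$ indices have $\mu_i\le3/4$. Apply the exponential supermartingale for $\sum Y_i$ with parameter $c'/L$, where $c'$ is small. Except with probability $e^{-6L}$, it yields

$$\log|P_{k,n}(\lambda)/P_{k,n}(1)|\le-cd(n-k)/L+KL^2 .$$

Take a union bound over $k,n$ and over grids in $[1/2,1-d]$, for $d=0$ and dyadic $d\ge1/N$. After a change of constants, the estimate holds for all $k,n,\lambda$ simultaneously.

If all $t_i\ge e^{-D/2}$, then $|1-\alpha_i|t_i\le(1+3e^{-D/2})t_{i+1}$, and so $|P_{k,n}(1)|\le2t_n/t_k$. Inserting these bounds and $t_0\ge e^{-L}$ into (4.1) proves (4.5). □

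Let $\eta$ be a small absolute constant, a power of $1/2$. We call $\sigma_k$ *regular* if $\chi_k\le3\eta$ and $p_k\ge e^{-D/2}$. The constants in the next lemma do not depend on $\eta$, once it is small enough.

**Lemma 4.2** *Let $1\le n\le N$, $\Lambda\ge\log(n+X_0+2)$, $0<\nu\le1$ and $0<\lambda\le1/4$. Consider the inequalities*

$$\max_{k\le n}X_k\le e^{3\Lambda},\tag{4.6}$$

$$\sum_{k<n}\log(1+\nu X_k)\le K(\nu n+\Lambda^2),\tag{4.7}$$

$$\log|P_{0,n}(\lambda)|\ge-K(n\sqrt\lambda+\Lambda^3),\tag{4.8}$$

$$\log\max_{[\lambda,2\lambda]}|P_{0,n}|\le-c\sum_{k<n}\big(\lambda+G_k(\lambda)\big)+K\Lambda^3+K\Lambda(n\sqrt\lambda)^{1/2}.\tag{4.9}$$

*The probability that $\sigma_0,\dots,\sigma_{n-1}$ are regular and one of (4.6)–(4.8) fails is at most $Ke^{-\Lambda}$. For (4.9) it is at most $Kn^2e^{-\Lambda}$. The same holds conditionally, with time counted from a stopping time.*

*Proof.* We stop all sums at the first nonregular state. By (3.7) and (4.2), regular states satisfy

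$$\mathbb E[X_{k+1}|\mathcal F_k]\le X_k/2+K$$

when $\eta$ is small. Markov's inequality proves (4.6). For $z_k=\nu X_k/\Lambda$ we get

$$\mathbb E[1+z_{k+1}|\mathcal F_k]\le(1+z_k)\exp\Big(-\frac{z_k}{2(1+z_k)}+\frac{K\nu}\Lambda\Big).$$

The supermartingale bound gives $\sum_{k<n}\min\{\nu X_k,\Lambda\}\lesssim\nu n+\Lambda^2$. Together with (4.6), this proves (4.7). We shall combine (4.7) with $h_k^{-6/5}\lesssim X_k$.

Fix any $\lambda\le1/2$ and put $\xi_k=\log|1-\alpha_{k+1}\lambda|$. By (4.2) and the Hölder continuity of $u$,

$$\mathbb E[\xi_k|\mathcal F_k]=\Delta_k(\lambda)+O(e^{-D/4}).$$

Lemma 3.1(i) remains valid for $\xi_k$, since (3.3) changes only by a constant. Take $t=\pm\frac18(\Lambda^2+(n\sqrt\lambda)^{1/2})^{-1}$. When $X_k\le e^{3\Lambda}$,

$$v_k:=\mathbb E[\xi_k^2e^{2|t\xi_k|}|\mathcal F_k]\lesssim\min\{\sqrt\lambda X_k,\Lambda^2\}.$$

Thus (4.7), with $\nu=\sqrt\lambda/\Lambda^2$, gives $\sum v_k\lesssim n\sqrt\lambda+\Lambda^4$.

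The variable $\xi_k$ is $\mathcal F_{k+2}$-measurable. Hence the products of $\exp(2t\xi_k-2t\mathbb E[\xi_k|\mathcal F_k]-2t^2v_k)$ over even $k$, and over odd $k$, are supermartingales. The remaining factor of $P_{0,n}$ satisfies $\big|\log|1-\alpha_0\lambda|\big|\lesssim\Lambda$, except with probability $Ke^{-\Lambda}$. Outside a set of that probability we conclude that

$$\Big|\log|P_{0,n}(\lambda)|-\sum_{k\le n-2}\Delta_k(\lambda)\Big|\lesssim\Lambda^3+\Lambda(n\sqrt\lambda)^{1/2}.\tag{4.10}$$

Since $G_k+\ell_k\lesssim\log(1+\sqrt\lambda X_k)$, inequality (4.8) follows from Lemma 3.1(ii) and (4.7).

For (4.9), fix a small $h_0$ and require $3\eta\le\chi_0$. When $h_k\ge h_0$, take a convex combination of the upper bounds in Lemma 3.1(ii) and (iii). When $h_k<h_0$, use (ii) alone, with $\ell_k\ge\lambda/2$. In both cases

$$\Delta_k(\lambda)\le-\tfrac12c_0\lambda-c(h_0)G_k(\lambda)+K\log(1+h_0^{1/5}\lambda X_k),$$

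where $K$ does not depend on $h_0$. By (4.7), a small absolute $h_0$ makes the sum of the last terms at most $c_0\lambda n/4+K\Lambda^2$. Now apply (4.10) on a grid in $[\lambda,2\lambda]$. □

## 5 Convergence of the perturbed iteration

Put $M=L^5$ and $I_*=(\eta,1/2]$. Step counts are rounded to integers when necessary. We call $\sigma_n$ *narrow* if

$$\sigma_n([\tfrac12,1-L^{-1/4}])\le L^{-1/4}\sigma_n(\{1\})\quad\text{and}\quad p_n\ge e^{-D/2}.$$

For large $L$, a narrow state with $\sigma_n(I_*)\le\eta$ is regular. On $\mathcal U\cap\{T_*>M\}$, Lemma 4.1 gives

$$t_n\ge e^{-L-3Ln}\quad(n\le M),\qquad \sigma_n\text{ is narrow}\quad(L^{7/2}\le n\le M).\tag{5.1}$$

The proof of Theorem 2.3 needs one more lemma, which says that the middle of the spectrum is soon emptied.

**Lemma 5.1** *Let $T$ be the first $n\ge M/4$ with $\sigma_n(I_*)\le\exp(-L^{7/2})$ and $p_n\ge e^{-L}$. Then $\min\{T,T_*\}\le M$ with probability $1-o(1)$.*

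For small $\lambda$, (4.9) does not keep the propagated errors small over the whole run. We therefore allow a spectral band to become significant again and again, and bound the fraction of time for which it does so. The argument is a discrete form of the occupation-time estimate associated with Tanaka's formula.

*Proof of Theorem 2.3.* Let $\lambda_j=2^{-j}$ and $I_j=(\lambda_j,2\lambda_j]$, for $j\ge2$ and $\lambda_j\ge a/2$. There are $O(L)$ such bands. Let $\Omega$ be the part of $\mathcal U\cap\{T\le M,\ T_*>N\}$ on which none of the following exceptional events of Lemma 4.2 occurs:

- those for (4.6), started at $T$, with $\Lambda=2L$;
- those for (4.7) and (4.9), started at any $k\le N$ with $X_k\le e^{6L}$, with $\Lambda=7L$, $\lambda=\lambda_j$ and $\nu\in\{\lambda_j,\nu_*\}$.

All lengths up to the horizon $N$ are included, and $\nu_*$ is an absolute constant chosen in Step 2. By Lemmas 4.1, 4.2 and 5.1, $\mathbb P(T_*>N)\le\mathbb P(\Omega)+o(1)$.

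*Step 1. On $\Omega$, all states between times $T$ and $N$ are regular.*

Suppose that $\sigma_i$ is regular for $T\le i<n$ and that $t_i\ge e^{-D/2}$ for $i\le n$. By (5.1), this holds for $n=T$.

Inequality (4.6) gives $X_n\le e^{6L}$, and hence $p_n\ge e^{-16L}$. Then (4.5) shows that $\sigma_n$ is narrow. With $d=0$ it also gives $t_n\ge e^{-KL^2}$, so $t_{n+1}\ge e^{-D/2}$ by (4.4).

For $\lambda_j\ge\eta$ the right side of (4.9) is $O(L^3)$, whatever the length. Thus (4.1), started at $T$, yields

$$\sigma_n(I_*)\le e^{-L^3}.\tag{5.2}$$

Hence $\sigma_n$ is regular, and the induction continues.

*Step 2. Many steps can be charged to a band.*

If $X_k\ge\nu_*^{-2}$, then $1+\log(1/\mu_k)\lesssim\log(1+\nu_*X_k)$. Compare (4.3) and (4.7) on $[N/2,N)$ with $\nu_*$ small. On $\Omega$, at least $cN$ of these indices satisfy

$$p_k\ge p_*:=\nu_*^5/2,\qquad\mu_k\le3/4,\qquad\chi_k\le3\eta.\tag{5.3}$$

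The constant $p_*$ does not depend on $\eta$, so we may fix $\eta\le p_*/100$. Then (5.3) implies

$$\min_\alpha m_0(\alpha)=1-\frac{\mu_k^2}{\mu_k-\chi_k}\ge\frac15,\qquad \omega_k\ge\frac15,\qquad\zeta_k\ge\frac a5.\tag{5.4}$$

We say that $k$ is *charged* to a band $I_j\subset(0,\eta]$ if (5.3) holds and

$$\zeta_k\le8\lambda_j,\qquad|\Pi_{I_j}r_k|^2\ge e^{-7L}.$$

This property is $\mathcal F_k$-measurable. We claim that on $\Omega$ every $k\in[N/2,N)$ satisfying (5.3) is charged.

By (3.2), $\zeta_k\le\int\lambda(1-\lambda)^2d\sigma_k$. The interval $(\eta,1]$ contributes at most $a/10\le\zeta_k/2$ to this integral, by (5.2) and by (4.5) with $d=\sqrt a/10$. The interval $[0,\zeta_k/4]$ contributes at most $\zeta_k/4$. Therefore $\sigma_k((\zeta_k/4,\eta])\ge a/20$. Since there are $O(L)$ bands, the claim follows.

*Step 3. A charged step has a definite cost.*

Fix $I_j\subset(0,\eta]$. With the sum taken over eigenvalues, define

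$$Z_k=\sum_{\lambda\in I_j}|\Pi_{\{\lambda\}}r_k|^2e^{2u(2\lambda/\mu_k)},\qquad\varphi_k=Z_k^{1/L},\qquad \Gamma_k=G_k(\lambda_j)+\ell_k(\lambda_j).$$

Here $-1.3\le u\le L$. Thus $\varphi_k\lesssim1$ always, and $\varphi_k\gtrsim1$ if $k$ is charged to $I_j$.

Omitting $\rho_k$ changes $\sqrt{Z_{k+1}}$ by at most $e^{-D/5}$, and hence changes $\varphi_{k+1}$ by at most $e^{-L^5}$. Without $\rho_k$, the term with index $\lambda$ is multiplied in one step by $e^{2Y(\lambda)}$, where

$$Y(\lambda)=\log|1-\alpha_k\lambda|-u(2\lambda/\mu_k)+u(2\lambda/\mu_k'),\qquad\mathbb E[Y(\lambda)|\mathcal F_k]=\Delta_k(\lambda).$$

Use the concavity of $t^{1/L}$, the inequality $e^t\ge1+t+t_+^2/2$, and Lemma 3.1(ii). They give

$$\mathbb E[\varphi_{k+1}|\mathcal F_k]-\varphi_k\ge\frac{2\varphi_k}{L^2}\inf_{\lambda\in I_j}\mathbb E[Y(\lambda)_+^2|\mathcal F_k]-\frac{K\Gamma_k}L-e^{-L^5}.\tag{5.5}$$

Suppose that $k$ is charged to $I_j$. If $\zeta_k\ge\lambda_j/500$, then $\Gamma_k\gtrsim\sqrt{\lambda_j}$ by (5.3) and (5.4).

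Otherwise consider the event $|\alpha_k-\beta_k|\le\sqrt{\lambda_j/500}$, which has conditional probability $\gtrsim\sqrt{\lambda_j}$. On this event (3.2) and (5.4) give $\mu_k'\le\lambda_j/50$, and so $u(2\lambda/\mu_k')\ge u(100)>3$. Also $\alpha_k\lambda\le2\lambda/\mu_k\le1/2$. Hence $Y(\lambda)\ge1$ throughout $I_j$.

Combining the two cases with (5.5), we obtain for every $k$

$$c\sqrt{\lambda_j}\,\mathbf 1_{\{k\text{ charged to }I_j\}}\le L^2\big(\mathbb E[\varphi_{k+1}|\mathcal F_k]-\varphi_k\big)+KL\Gamma_k+L^2e^{-L^5}.\tag{5.6}$$

*Step 4. Few steps are charged to any one band.*

Divide $[N/2,N)$ into windows of length at most $n_j=\lceil L^7/\sqrt{\lambda_j}\rceil$. Since $\lambda_j\ge a/2$, we need only $O(N\sqrt{\lambda_j}L^{-7})$ windows. In a window starting at $k_0$, let $n_*$ be the first $n$ with

$$\sum_{k_0\le k\le n}\Gamma_k>K_1L^{9/2},$$

where $K_1$ is a large constant. The event $\{k<n_*\}$ belongs to $\mathcal F_k$. Summing (5.6) therefore shows that the expected number of charged steps in the window before $n_*$ is $O(L^{11/2}/\sqrt{\lambda_j})$.

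On $\Omega$, no step $n\ge n_*$ in the window is charged to $I_j$. To see this, note that the positive terms in (4.9) are $O(L^{9/2})$ on every subinterval of the window. Moreover, (4.7) gives

$$\sum_{k_0\le k\le n}\Gamma_k\lesssim\sum_{k_0\le k<n}\big(\lambda_j+G_k(\lambda_j)\big)+L^2 .$$

For large $K_1$, (4.1) and (4.9) now imply

$$|\Pi_{I_j}r_n|\le2e^{-L^{9/2}}+3Ne^{KL^{9/2}-D}<e^{-4L}.$$

Summing over windows and bands, we find that the number $N_{\rm ch}$ of charged steps in $[N/2,N)$ satisfies

$$\mathbb E[N_{\rm ch}\mathbf 1_\Omega]\lesssim L\cdot NL^{-7}\cdot L^{11/2}=NL^{-1/2}.$$

By Step 2, $N_{\rm ch}\ge cN$ on $\Omega$. Hence $\mathbb P(\Omega)\lesssim L^{-1/2}$. □

*Proof of Lemma 5.1.* Fix $\epsilon>0$. We show that the failure probability is at most $\epsilon+o(1)$. Let $\eta'\le\eta/4$ be a small absolute constant, specified in Step 2, and put $I'=[0,\eta']$.

*Step 1. Both ends of the spectrum often carry substantial weight.*

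Let $n_1=L^{7/2}$. Iterate (3.8) from time $n_1$, using (4.2), on the event that $p_{n_1}\ge e^{-7Ln_1}$ and the intervening states are narrow. Since $Ln_1=o(M)$, the expectation of $\hat p_n^{-s}$ on this event is $O(1)$ for $n\ge M/4$. By (5.1) and Markov's inequality, outside a set of probability $\epsilon$ we have on $\mathcal U\cap\{T_*>M\}$

$$\sum_{M/4\le n<M/2}p_n^{-s}\le KM/\epsilon.\tag{5.7}$$

Next let $V_n=|r_n|^2\int\max\{\lambda,\eta'\}^{-1}d\sigma_n$, so that $|r_n|^2\le V_n\le|r_n|^2/\eta'$. Without the error $\rho_n$,

$$V_{n+1}-V_n\le|r_n|^2\big(-2\alpha_n(1-\sigma_n(I'))+\alpha_n^2\mu_n\big).$$

The conditional mean of $V_{n+1}/V_n$ is thus at most $3/\mu_n$. If $\sigma_n(I')<1/6$, it is at most $1-\eta'/3$. The error changes these bounds by a factor $1+O(e^{-D/2})$. The supermartingale bound therefore gives, on $\{T_*>M\}$ and except with probability $o(1)$,

$$\sum_{M/4\le n<M/2}\Big(1+\log\frac3{\mu_n}\Big)\mathbf 1_{\{\sigma_n(I')\ge1/6\}}\ge c\eta'M.$$

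Now $(1+\log(3/\mu_n))^2\lesssim p_n^{-s}$. Apply the Cauchy–Schwarz inequality with (5.7), and then use (5.7) again to discard the indices with very small $p_n$. At least $c_\epsilon M$ indices in $[M/4,M/2)$ satisfy

$$n<T_*,\qquad\sigma_n\text{ is narrow},\qquad\sigma_n(I')\ge1/6,\qquad p_n\ge p_\epsilon,\tag{5.8}$$

where $c_\epsilon,p_\epsilon>0$ depend only on $\epsilon$.

*Step 2. An attempt from a state satisfying (5.8).*

An attempt consists of $J+L^4$ steps, where $J$ will depend only on $\epsilon$. It *succeeds* if it meets a state that is not narrow, or ends in a state satisfying the two inequalities that define $T$. We show that its conditional probability of success is bounded below in terms of $\epsilon$ alone.

By (4.1), the accumulated perturbation during an attempt has norm at most $3M(2\kappa)^Me^{-D}\le e^{-D/2}$. Put $b=|\Pi_{I_*}r|/|\Pi_{I'}r|$, so that $\sigma(I_*)\le b^2$.

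Require the first $J$ step lengths to lie in $[2-1/J,2]$. For such steps and large $L$, the factor $|1-\alpha\lambda|$ is

- at most $1$ on $[0,1]$, and at most $1-\eta$ on $I_*$;
- at least $1-\eta/2$ on $I'$;
- at least $1-3/J$ on $[1-L^{-1/4},1]$.

For $J\ge6$ it follows that $p\ge cp_\epsilon$ throughout these steps, with $c$ independent of $J$. The requirement is therefore met with probability at least $(cp_\epsilon/J)^J$. Count time from the end of these steps. Then $X_0$ is bounded in terms of $\epsilon$, while $b_0$ can be made arbitrarily small by the choice of $J$.

For each $n\le L^4$ apply Lemma 4.2 with $\Lambda_n=\Lambda_0+4\log(n+1)$. We use (4.6), inequality (4.9) on the bands in $I_*$, and (4.8) at the eigenvalues in $I'$. By Markov's inequality, (4.8) holds on at least half of the $\sigma_0$-mass of $I'$, except with probability $Ke^{-\Lambda_n}$. Choose $\Lambda_0$, depending only on $\epsilon$, so that all the exceptional probabilities add up to at most $1/2$.

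Outside the exceptional events, as long as the earlier states are regular, we have $p_n\ge e^{-L}$ and $|\Pi_{I'}r_n|\ge e^{-KL^4}$. We also have

$$b_n\le Kb_0\exp\big(-c\eta n+K\sqrt{\eta'}\,n+K\Lambda_n^3+K\Lambda_n\sqrt n\big)+e^{-D/4}.$$

Fix $\eta'$ so that $K\sqrt{\eta'}\le c\eta/4$. Then take $J$ so large that

$$b_n\le\eta e^{-c\eta n/2}+e^{-D/4}.$$

If $\sigma_n$ is narrow, it is consequently regular, and the induction continues. At $n=L^4$ the inequalities defining $T$ hold. This proves the lower bound for the probability of success.

*Step 3. Repeating the attempts.*

Start an attempt at the first index in $[M/4,M/2)$ satisfying (5.8). Start each further attempt at the first such index after the preceding one has ended. On the events of Step 1, there are at least $c_\epsilon L/2$ attempts. The probability that this many attempts begin and all fail tends to zero as $L\to\infty$. By (5.1), a successful attempt on $\mathcal U\cap\{T_*>M\}$ implies $T\le M$. □

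## 6 Inner iterations with a fixed tolerance

*Proof of Theorem 2.2.* (i) We use $V_i=e_i^2+\delta F_i^2$, the squared norm introduced in [10]. Condition on everything computed before $\theta_i$ is drawn. For $\delta\le1/20$ we have $\mathbb E\vartheta_i(2-\vartheta_i)\ge0.6$ and $\mathbb E\vartheta_i^2\le1.5$. Insert $2\vartheta_iR_iF_i\le2\vartheta_i^2R_i^2+F_i^2/2$ into (2.3). This gives

$$\mathbb EV_{i+1}\le e_i^2-(0.6-6\delta)R_i^2+(\tfrac12+2\delta^2)\delta F_i^2 .$$

Since $R_i^2\ge(e_i^2/2-\delta^2F_i^2)/\kappa$, the right side is at most $(1-0.15/\kappa)V_i$. Finally, $E_{i+1}^2\lesssim V_i$ by (2.4).

(ii) Take $m\ge\kappa+5$ and $a=1/\kappa$. Let $v_1,\dots,v_m$ be the coordinate vectors of $\mathbb R^m$, and set

$$A=\hat C=I,\qquad B=\operatorname{diag}(\sqrt a,1,\dots,1).$$

If the last nonzero coordinate of $\phi$ has index $j<m$, define

$$\Psi(\phi)=\phi-\delta|\phi|v_{j+1}.$$

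Otherwise set $\Psi(\phi)=\phi$. Then (1.2) holds, and $(\Psi(\phi),\phi)=|\phi|^2$. Choose the initial guess so that $y-y_0=a^{-1/2}v_1+v_2$ and $f_0=v_2$. Thus $E_0=\sqrt3$ and $w=1/\sqrt3$.

Put $r_i=C(y-y_i)$. By (2.2) and induction, for $i\le\kappa$ the vector $r_i$ lies in the span of $v_1,\dots,v_{i+2}$, and

$$z_i=\delta F_iv_{i+3},\quad g_i=r_i-z_i,\quad r_{i+1}=(I-\tau_iC)r_i+\tau_iz_i,\quad f_{i+1}=(1+\tau_i)z_i-\tau_iBr_i.$$

Here $\tau_i=\theta_i|g_i|^2/|Bg_i|^2\in[\theta_i,2\kappa]$. Let $q_i$ be the modulus of the first coordinate of $r_i$, and $b_i$ the norm of its remaining part. Then $q_{i+1}=|1-a\tau_i|q_i\le q_i$. Orthogonality gives

$$F_{i+1}\ge\tau_i|Bg_i|\ge\sqrt{\tau_i\theta_i}\,q_i\ge\theta_iq_i,\qquad b_{i+1}\ge\max\{|1-\tau_i|b_i,\ \delta\tau_iF_i\}.$$

With the convention $\theta_{-1}=\theta_{-2}=1$, it follows that $b_i\ge\delta\theta_{i-1}\theta_{i-2}q_i$.

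Write $\Theta_i=\theta_i\theta_{i-1}\theta_{i-2}$. If $\tau_i\ge1/2$, then $F_{i+1}^2\ge\Theta_iq_i^2/8$. If $\tau_i<1/2$, then $2\delta b_{i+1}F_{i+1}\ge\delta^2\Theta_iq_i^2$. In both cases

$$\tau_{i+1}\le2+\frac{2q_{i+1}^2}{b_{i+1}^2+\delta^2F_{i+1}^2}\le2+\frac{16}{\delta^2\Theta_i}.$$

For $t\ge2$ we have $\mathbb P(1/\Theta_i>t)\lesssim t^{-1}\log^2t$. Together with $\tau_0\le4$ and $\tau_i\le2\kappa$, this yields $\mathbb E\tau_i\lesssim\delta^{-2}\log^3\kappa$.

If $a\sum_{i<n}\tau_i\le1/2$, then $q_i\ge q_0/2$ for all $i\le n$. In that case $E_i\ge q_i/\sqrt a\ge1/2>E_0/4$. Markov's inequality for $a\sum_{i<n}\tau_i$ completes the proof. □
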